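# Few Scores Predict Ensemble Accuracy, Unless There Are Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $k$ independent, calibrated classifiers and combine their outputs optimally. Meyen et al. (2021) showed that the accuracies of the members do not determine the accuracy of the ensemble, and that a second score, the mutual information, narrows the possible range. We ask how many scores per member are needed to narrow the range to $\varepsilon$ when the scores can be chosen freely. For $L$ classes, the answer has the exact order $\varepsilon^{-2(L-1)/(L+1)}$, with constants that depend only on $L$. In the binary case this is $\varepsilon^{-2/3}$, whereas reliability diagrams need at least order $1/\varepsilon$ bins. One list of scores serves all ensemble sizes, and the lower bound holds even for ensembles of identical members. When $\varepsilon$ is a small constant and $L$ grows, the picture changes: up to a factor $\log^2L$, the logarithm of the number of scores is $(L\cdot\min\{k,L\})^{1/4}$. Pairs of classifiers then already need superpolynomially many scores, and the exponent keeps growing until there are as many members as classes.

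## 1 Introduction

A clinic wants to buy several black-box classifiers for skin lesions. Each will examine its own photograph of a lesion and return a diagnosis with a calibrated confidence, and the clinic will merge the answers. Before the purchase, it sees only a data sheet for each classifier. The sheet lists $m$ averages over that classifier's outputs, such as its accuracy, its mutual information or its Brier score. We call such averages *scores*. **How many scores must a data sheet contain so that the accuracy of every ensemble can be read off the sheets to within $\varepsilon$? And which scores should they be?**

One score is clearly too few if it is the accuracy. Meyen et al. (2021) showed that three binary classifiers of accuracy 70% reach anything from 78% (generalists) to 89% (specialists). They tightened these bounds by adding the mutual information and remarked that other scores could take its place. They did not consider how fast the range can shrink as more scores are added. One might expect that the best data sheet is a histogram of the confidences, and that large ensembles need longer sheets because the uncertainties about their members add up.

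**Our contribution** is to determine the required number of scores. For a fixed number $L$ of classes, we find it up to a constant factor (Section 4). Both expectations turn out to be wrong: in the binary case histograms lose a power of $\varepsilon$, and for every $L$ the ensemble size does not affect the order. In the second part (Section 5), we let $L$ grow at fixed precision. Here the ensemble size does matter, and the number of scores moves from $\exp(L^{1/4+o(1)})$ for pairs to $\exp(L^{1/2+o(1)})$ for $k\ge L$.

Earlier work mostly starts from given scores and derives bounds from them. This holds for information combining (Land et al., 2005; Sutskever et al., 2005) and for error bounds on weighted votes (Berend and Kontorovich, 2013; Kontorovich and Avital, 2024). Another line compresses binary confidence distributions by merging confidence levels, with errors that accumulate over the members (Tal and Vardy, 2013; Feng et al., 2023). We instead optimize over the scores themselves. To our knowledge, this question has not been posed before.

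The closest mathematical results come from approximation theory. For two binary classifiers, our problem is essentially the width problem for convex Lipschitz functions, whose order $m^{-3/2}$ goes back to Gluskin (1974). The same order governs $m$-term trigonometric approximation of a kink (Ismagilov, 1974; Maiorov, 1986; DeVore and Temlyakov, 1995). The exponent $3/2$ itself is therefore classical. What we add is its validity for every ensemble size, the exponent for every $L$, and the joint dependence on $k$ and $L$. We credit further tools where we use them.

## 2 Setup, notation, and background

### 2.1 Individual classifiers and ensembles

The label $Y$ is uniform on $[L]=\{1,\dots,L\}$. A calibrated classifier outputs a probability vector $p$ with $P(Y=y\mid p)=p_y$. We rescale it to $u=Lp$ and call the law $f$ of $u$ the **confidence distribution**. The confidence distributions are exactly the laws on $\{u\ge0:\sum_yu_y=L\}$ with $\mathbb E u_y=1$ for all $y$. In particular, they are closed under mixing.

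We call $f$ *symmetric* if it is invariant under permutations of the labels. The classifiers of Meyen et al. are the symmetric ones with $L=2$, with local confidence $C=\max_yp_y$. The *guesser* $f_\circ$ always outputs $(1,\dots,1)$.

The members of an ensemble are jointly independent given $Y$. Given $Y=y$, the output of member $i$ has law $u_yf_i(du)$. The optimal rule, which for $L=2$ is majority voting weighted by local confidences, therefore has accuracy

$$
\operatorname{acc}(f_1,\dots,f_k)=\frac1L\,\mathbb E\max_yU_y,\qquad U_y=\prod_{i=1}^ku^{(i)}_y. \tag{1}
$$

In (1), the $u^{(i)}\sim f_i$ are drawn independently, without reference to $Y$. The accuracy is linear in each $f_i$, and adding guessers does not change it. An ensemble is again a calibrated classifier, and it is symmetric if its members are.

### 2.2 Scores

A *scoring function* is a bounded measurable real function $\phi(u)$, and the corresponding *score* of $f$ is $\int\phi\,df$.

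**Definition 1. (Gap)** The gap of a list of scoring functions at ensemble size $k$ is the supremum of
$$|\operatorname{acc}(f_1,\dots,f_k)-\operatorname{acc}(g_1,\dots,g_k)|$$
over all ensembles in which $f_i$ and $g_i$ have the same scores for each $i$. We write $m(\varepsilon,k,L)$ for the length of the shortest list with gap at most $\varepsilon$.

Thus the gap is the worst-case distance between the tight upper and lower bounds that the scores imply. Throughout, $\|\cdot\|$ is the maximum norm. In estimates, $c$ and $C$ are positive constants that may change from line to line.

## 3 Two kinds of scores

### 3.1 Traditional approach: binning

In the symmetric binary setting, a reliability diagram divides $[0.5,1]$ into $m$ intervals and reports the frequency and mean confidence of each. Some interval has length at least $1/(2m)$. Let $c_0$ be its midpoint and let $a<1/(4m)$. The diagram cannot distinguish the generalist with constant confidence $c_0$ from a classifier whose confidence is $c_0-a$ or $c_0+a$ with equal probability.

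A pair of classifiers has accuracy $\mathbb E\max\{C_1,C_2\}$ (Meyen et al., 2021). Paired with a generalist of confidence $c_0$, our two classifiers reach $c_0$ and $c_0+a/2$. Every reliability diagram with $m$ bins therefore has gap at least $1/(8m)$ for $k\ge2$.

### 3.2 Alternative: scores that multiply

**Definition 2. (Power scores)** Let $A\subseteq[L]$ be nonempty, and let $z=(z_y)_{y\in A}$ be complex numbers with real parts $1/|A|$ and sum $1$. We call $u^z=\prod_{y\in A}u_y^{z_y}$ a power function, with $0^{z_y}=0$, and $H_f(z)=\int u^z\,df$ a power score.

A power score counts as two real scores. It is a value of the Hellinger transform (Le Cam, 1986) at a complex argument, and by independence

$$
\mathbb E\,U^z=\prod_{i=1}^kH_{f_i}(z). \tag{2}
$$

The power scores of the members thus determine those of the ensemble exactly, so no error accumulates.

In the symmetric binary setting, the nontrivial power scores are the averages of
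$$\phi_t(c)=2\sqrt{c(1-c)}\,\cos\Big(t\log\frac c{1-c}\Big)$$
over the local confidence $c$. Since $\phi_t''=-(\tfrac14+t^2)\phi_t/(c(1-c))^2$, the functions $-\phi_0$ and $\phi_t-(1+4t^2)\phi_0$ are convex. Restricting to convex scoring functions, as Meyen et al. do, therefore costs only one extra score.

## 4 For fixed classes, ensemble size does not matter

Our first theorem gives a product formula for the ensemble accuracy.

**Theorem 3. (One list of power scores serves all ensembles)** For every $L\ge2$ and $m\ge1$ there are exponents $z^{(1)},\dots,z^{(m)}$ and weights $w_1,\dots,w_m\in\mathbb C$ such that, for all $k$ and all $f_1,\dots,f_k$,
$$
\Big|\operatorname{acc}(f_1,\dots,f_k)-\frac1L\sum_{j=1}^mw_j\prod_{i=1}^kH_{f_i}(z^{(j)})\Big|\le C_L\,m^{-\frac12-\frac1{L-1}}.
$$

The proof is in Sections A–C of the Supplementary Material. We write the maximum in (1) as an integral of power functions and keep only $m$ of them. Frequencies up to about $m^{1/(L-1)}$ can be represented almost exactly. The higher ones carry total weight about $m^{-1/(L-1)}$. Dropping them would cost that much, but thinning them out with a discrepancy argument gains a further factor $m^{-1/2}$.

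No other choice of scores does better.

**Theorem 4. (Every list of scores leaves a gap)** Let $L\ge2$ and $k\ge2$. For every list of $m\ge1$ scoring functions there are symmetric $f$ and $g$ with the same scores such that the ensembles of $k$ copies satisfy
$$
|\operatorname{acc}(f,\dots,f)-\operatorname{acc}(g,\dots,g)|\ge c_L\,m^{-\frac12-\frac1{L-1}}.
$$

The proof is in Section D. We construct more perturbations of a classifier than there are scores. Each one is noticed by exactly one partner from a fixed family, and a suitable combination of them is invisible to all scores.

**Corollary 5. (Number of scores)** For all $k\ge2$ and $0<\varepsilon<1/2$,
$$
c_L\,\varepsilon^{-2(L-1)/(L+1)}\le m(\varepsilon,k,L)\le C_L\,\varepsilon^{-2(L-1)/(L+1)}.
$$

For the clinic, this has two consequences. (1) No finite data sheet determines the ensemble accuracy exactly, even if all classifiers are copies of one product. (2) For a binary diagnosis, order $\varepsilon^{-2/3}$ scores suffice, and vendors can compute them without knowing the other members or their number. For three diagnoses the order is $\varepsilon^{-1}$, and the exponent stays below $2$ for every $L$.

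## 5 For many classes, ensemble size matters

The bounded exponent in Corollary 5 might suggest that additional classes are cheap. The next theorem shows that their cost is hidden in the constant.

**Theorem 6. (Fourth-root law)** There are absolute constants $c,\varepsilon_0>0$ and $L_0$ such that, for all $0<\varepsilon\le\varepsilon_0$, $L\ge L_0$ and $k\ge2$,
$$
c\,\big(L\min\{k,L\}\big)^{1/4}\le\log m(\varepsilon,k,L)\le C_\varepsilon\,\big(L\min\{k,L\}\big)^{1/4}\log^2L .
$$

The upper bound is proved in Section E. By approximate inclusion-exclusion (Linial and Nisan, 1990), a maximum of $n$ numbers is approximately a sum of terms that each involve about $\sqrt n$ of them. Taking $n=L$ handles all $k$. For smaller ensembles we exchange one member at a time, each with tolerance $\varepsilon/k$. At this tolerance only about $\sqrt{kL/\varepsilon}$ labels compete for the maximum.

The lower bound is proved in Section F. We design classifiers whose ensemble accuracy counts the distinct symbols in a string of length about $\sqrt{L\min\{k,L\}}$. Bun, Kothari and Thaler (2017) showed that such counts are hard for low-degree polynomials, using dual witnesses with exponential tails. We prove the version we need by combining that idea with moment matching in the style of Wu and Yang (2019). We then pass from polynomials to arbitrary scores by adapting the pattern matrix method of Sherstov (2011).

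## 6 Discussion

We have determined how long a data sheet must be to predict ensemble accuracy. With few classes, a short list of power scores works for ensembles of any size and is optimal up to a constant. With many classes, no list of polynomial length works, even for pairs. In the latter case the clinic should test its candidate classifiers together.

Our results concern the worst case and assume exact scores, calibration and conditional independence. The lower bounds cover all summaries that are averages over a classifier's outputs, but not nonlinear summaries such as quantiles. We do not know whether the factor $\log^2L$ in Theorem 6 can be removed.

---

# Supplementary Material

## A The minimum as an integral of power functions

Let $r\ge2$ and $d=r-1$. We equip $T=\{t\in\mathbb R^r:\sum_yt_y=0\}$ with Lebesgue measure in any $d$ of its coordinates; the choice does not matter. Put $z_y=1/r+it_y$ and $w(t)=(2\pi)^{-d}\prod_{y=1}^rz_y^{-1}$.

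**Lemma S1. (Integral formula)** For all $u\in[0,\infty)^r$ we have $\min_yu_y=\int_Tu^z\,w(t)\,dt$. Moreover, $\int_T|w(t)|(1+\|t\|)^{1/2}dt\le(4r)^{2r}$.

*Proof.* We have $|z_y|\ge(1+|t_y|)/(2r)$. Split $T$ into $r$ regions according to which $|t_y|$ is largest. Where $|t_r|$ is largest,
$$
|w(t)|\le\frac{(2r)^r}{1+\|t\|}\prod_{y=1}^d\frac1{1+|t_y|}. \tag{S1}
$$
Since $(1+\|t\|)^{-1/2}\le\prod_{y\le d}(1+|t_y|)^{-1/(2d)}$, the weighted integral is at most $r(2r)^r(4d)^d\le(4r)^{2r}$.

Both sides of the formula vanish if some $u_y=0$. By homogeneity we may thus take $u=(e^{x_1},\dots,e^{x_d},1)$. Then $\min_yu_y=\int_0^1\prod_{y\le d}\mathbf 1[e^{x_y}>s]\,ds$, and so
$$
\int_{\mathbb R^d}\big(\min_yu_y\big)e^{-\sum_{y\le d}z_yx_y}\,dx=\int_0^1\prod_{y\le d}\frac{s^{-z_y}}{z_y}\,ds=\prod_{y\le r}\frac1{z_y}.
$$
The case $t=0$ shows absolute convergence. Fourier inversion gives the formula. ∎

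## B Thinning a measure

We use the partial coloring lemma of Lovett and Meka (2012, Theorem 4). Letting their tolerance tend to zero, it reads as follows by compactness. *Let $v_0,\dots,v_Q\in\mathbb R^{N'}$ and $c_0,\dots,c_Q\ge0$ satisfy $\sum_qe^{-c_q^2/16}\le N'/16$. Then some $x\in[-1,1]^{N'}$ has at least $N'/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,v_q\rangle|\le c_q\|v_q\|_2$ for all $q$.* Thinning a measure by repeated partial coloring follows Matoušek (1996).

**Lemma S2. (Thinning)** Let $\rho$ be a positive measure of finite mass $M$ on a box in $\mathbb R^d$, and let $\psi_1,\psi_2,\dots$ be measurable functions with $|\psi_q|\le1$. For all real $n,\gamma>0$ there is a positive measure $\rho'$ on at most $n$ points of the box such that
$$
\Big|\int\psi_q\,d(\rho-\rho')\Big|\le C_\gamma Mn^{-1/2}(q/n)^\gamma\quad\text{for all }q.
$$

*Proof.* By listing real and imaginary parts, we may assume that the $\psi_q$ are real. For $n<66$ take $\rho'=0$. Otherwise choose $Q$ with $n^{-1/2}(Q/n)^\gamma\ge2$. All steps below preserve the mass, so the claim is automatic for $q>Q$. By Carathéodory's theorem for integrals, we can replace $\rho$ by a finitely supported positive measure with the same integrals of $1,\psi_1,\dots,\psi_Q$.

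Suppose the current measure has $N>n$ atoms. Its $N'=\lfloor N/2\rfloor$ lightest atoms $t_i$ have weights $\rho_i\le2M/N$. Put $v_0=(\rho_i)_i$ and $c_0=0$. For $q\ge1$ put $v_q=(\rho_i\psi_q(t_i))_i$ and $c_q=K(q/N)^\gamma$. If $K=K(\gamma)$ is large enough, then
$$
\sum_qe^{-c_q^2/16}\le1+N\int_0^\infty e^{-K^2s^{2\gamma}/16}ds\le1+\frac N{64}\le\frac{N'}{16}.
$$
Take $x$ from the partial coloring lemma. After changing its sign if necessary, at least $N'/4\ge N/10$ of its coordinates equal $-1$.

Replace $\rho_i$ by $(1+x_i)\rho_i$. This preserves the mass, removes at least a tenth of the atoms, and changes the integral of $\psi_q$ by at most $2KMN^{-1/2}(q/N)^\gamma$. Repeat until at most $n$ atoms remain. The changes are dominated by a geometric series with the claimed sum. ∎

**Lemma S3. (Thinning frequencies)** Let $\omega$ be a complex measure of total variation $M$ on $\prod_{y\le d}[-R_y,R_y]$, where $R_y\ge1$, and let $V=\prod_yR_y$. For all $n,\gamma>0$ there is a complex measure $\omega'$ on at most $n$ points such that $E(x)=\int e^{it\cdot x}\,d(\omega-\omega')(t)$ satisfies
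$$
|E(x)|\le C_{d,\gamma}\,Mn^{-1/2}(V/n)^\gamma(1+\|x\|)^{d\gamma}\quad\text{for all }x\in\mathbb R^d.
$$

*Proof.* Write $d\omega=\theta\,d\rho$ with $|\theta|=1$ and $\rho\ge0$. List the grid points $x^{(l)}=(l_y/R_y)_y$, $l\in\mathbb Z^d$, by increasing norm. The position of $x^{(l)}$ in this list is at most $2^dV(1+\|x^{(l)}\|)^d$. Apply Lemma S2 to the functions $\theta(t)e^{it\cdot x^{(l)}}$ and put $d\omega'=\theta\,d\rho'$. This proves the bound on the grid.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-\pi,\pi)$. The Fourier series of $s\mapsto\chi(s)e^{is\xi}$ gives $e^{is\xi}=\sum_{l\in\mathbb Z}\hat\chi(\xi-l)e^{isl}$ for $|s|\le1$. Here $\hat\chi(\xi)=\frac1{2\pi}\int\chi(s)e^{is\xi}ds$ decays faster than every power. Taking $s=t_y/R_y$ and $\xi=R_yx_y$ in each coordinate, we obtain
$$
E(x)=\sum_{l\in\mathbb Z^d}E(x^{(l)})\prod_y\hat\chi(R_yx_y-l_y).
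$$
Since $1+\|x^{(l)}\|\le(1+\|x\|)\prod_y(1+|R_yx_y-l_y|)$, the bound extends to all $x$. ∎

## C Upper bound for a fixed number of classes

*Proof of Theorem 3.* Constants may depend on $L$. By (1) and (2), it suffices to approximate $\max_yu_y$ on $[0,\infty)^L$ by a linear combination of $Cm$ power functions, with error at most $Cm^{-1/2-1/(L-1)}\max_yu_y$. The factor $C$ in the number of terms is then removed by rescaling $m$. We start from
$$
\max_yu_y=\sum_{\emptyset\ne A\subseteq[L]}(-1)^{|A|+1}\min_{y\in A}u_y .
$$
The terms with $|A|=1$ are power functions already. So fix $2\le r\le L$ and $d=r-1$. We approximate the minimum of $r$ coordinates with error $Cm^{-1/2-1/d}\max_yu_y$. We may assume that they are all positive, since otherwise the minimum and its approximation both vanish.

In Lemma S1, consider the region where $|t_r|$ is largest; the other regions are symmetric. Put $x_y=\log(u_y/u_r)$ for $y\le d$, and let $\bar u$ be the geometric mean of $u_1,\dots,u_r$. Then
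$$
u^z=\bar u\,e^{i\sum_{y\le d}t_yx_y},\qquad\bar u\le e^{-\|x\|/r}\max_yu_y. \tag{S2}
$$
Divide the region into blocks indexed by $j\in\mathbb Z_{\ge0}^d$, on which $2^{j_y}\le1+|t_y|<2^{j_y+1}$ for all $y\le d$. With $|j|=\sum_yj_y$, set
$$
s_j=|j|-\log_2m,\qquad D_j=\max_yj_y-|j|/d\ge0,\qquad n_j=m\,2^{-(|s_j|+D_j)/(8d)}.
$$
Block $j$ lies in a box with $V=2^dm2^{s_j}$. By (S1), the total variation of $w(t)\,dt$ on it is at most $C2^{-\max_yj_y}=Cm^{-1/d}2^{-s_j/d-D_j}$.

Apply Lemma S3 to the block with $n=n_j$. Choose $\gamma=1/(2d)$ if $s_j\ge0$ and $\gamma=3/(2d)$ otherwise. In both cases $(\gamma-1/d)s_j=-|s_j|/(2d)$ and $1/2+\gamma\le2$. The exponential factor in (S2) absorbs $(1+\|x\|)^{d\gamma}$. The error of the block, divided by $\max_yu_y$, is therefore at most
$$
Cm^{-\frac12-\frac1d}\,2^{-\frac{|s_j|}{2d}-D_j+\frac{|s_j|+D_j}{4d}}\le Cm^{-\frac12-\frac1d}\,2^{-\frac{|s_j|+D_j}{4d}}.
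$$
If $|s_j|+D_j\le v$, then every $j_y$ lies within $dv$ of $(\log_2m)/d$. Hence there are at most $C(1+v)^d$ such blocks. It follows that the errors sum to at most $Cm^{-1/2-1/d}$ and that $\sum_jn_j\le Cm$. ∎

## D Lower bound for a fixed number of classes

*Proof of Theorem 4.* We extend (1) multilinearly to complex combinations of confidence distributions. We first treat a pair of different members and then pass to identical members.

**(1) A pair.** For $x\in\mathbb R^L$ let $Z(x)=\sum_ye^{x_y}$. Let $G(x)$ be the symmetric classifier that outputs a uniformly random permutation of $(Le^{x_y}/Z(x))_y$. For $L=2$ it is a generalist. By (1),
$$
\operatorname{acc}(G(x),G(x'))=\frac{L}{L!\,Z(x)Z(x')}\sum_{\pi\in S_L}\max_ye^{x_y+x'_{\pi(y)}}.
$$
Write $\max_ye^{v_y}=\int_0^\infty\big(1-\prod_y\mathbf 1[s\ge e^{v_y}]\big)ds$ and take a difference in every coordinate. This gives
$$
\sum_{\sigma\in\{0,1\}^L}(-1)^{|\sigma|+1}\max_ye^{v_y+\sigma_y/n}=\operatorname{length}\bigcap_y\big[e^{v_y},e^{v_y+1/n}\big). \tag{S3}
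$$
The right side vanishes if two coordinates of $v$ differ by at least $1/n$. It exceeds $1/n$ at $v=0$.

Let $n$ be the least integer with $N:=n^{L-1}\ge2(m+1)$. For the $N$ vectors $a\in\{0,\dots,n-1\}^{L-1}\times\{0\}$, define $x^a_y=2y+a_y/n$ and
$$
\mu_a=\sum_\sigma(-1)^{|\sigma|+1}Z(x^a+\sigma/n)\,G(x^a+\sigma/n),\qquad h_a=G(-x^a).
$$
To compute $\operatorname{acc}(\mu_a,h_b)$, apply (S3) with $v_y=x^a_y-x^b_{\pi(y)}$. If $\pi$ is not the identity, one coordinate of $v$ is above $1$ and another is below $-1$. If $\pi$ is the identity and $a\ne b$, then $v_L=0$ and some $|v_y|\ge1/n$. Hence
$$
\operatorname{acc}(\mu_a,h_b)=0\ \text{ for }a\ne b,\qquad\operatorname{acc}(\mu_b,h_b)\ge c_L/n .
$$

The vectors $\lambda\in\mathbb R^N$ for which $\sum_a\lambda_a\mu_a$ has zero mass and zero scores form a subspace of dimension at least $N/2$. The orthogonal projection $\Pi$ onto it therefore has a diagonal entry $\Pi_{bb}\ge1/2$. Let $\lambda$ be the corresponding column. Then $\lambda_b\ge1/2$ and $\|\lambda\|_1\le\sqrt N\|\lambda\|_2\le\sqrt N$.

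Separating the positive and negative coefficients of the $G(\cdot)$, we write $\sum_a\lambda_a\mu_a=\tau(f'-g')$. Here $f'$ and $g'$ are symmetric confidence distributions with equal scores, and $0<\tau\le C_L\sqrt N$. Consequently
$$
\operatorname{acc}(f',h_b)-\operatorname{acc}(g',h_b)\ge\frac{c_L}{n\sqrt N}\ge c_L\,m^{-\frac12-\frac1{L-1}}. \tag{S4}
$$

**(2) Identical members.** Let $A(h)=\operatorname{acc}(f',h)-\operatorname{acc}(g',h)$, and let $\Gamma$ be the supremum of $|A(h)|$ over symmetric $h$. Fix a symmetric $h$ with $|A(h)|\ge\Gamma/2$. Define
$$
f=f_\circ+\tfrac\alpha k(f'-f_\circ)+\tfrac\beta k(h-f_\circ),
$$
and define $g$ likewise with $g'$ in place of $f'$. For $\alpha,\beta\in[0,1]$, these are symmetric confidence distributions with equal scores.

Consider the polynomial $P(\alpha,\beta)=\Gamma^{-1}\big(\operatorname{acc}(f,\dots,f)-\operatorname{acc}(g,\dots,g)\big)$. Exchange the members one at a time, using $f-g=\frac\alpha k(f'-g')$, and expand the other $k-1$ members. For all complex $\alpha,\beta$ this yields
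$$
|P(\alpha,\beta)|\le|\alpha|\Big(1+\frac{2|\alpha|+2|\beta|}k\Big)^{k-1}\le|\alpha|e^{2|\alpha|+2|\beta|}.
$$
The coefficient of $\alpha$ in $P$ is $A(f_\circ)/\Gamma$, and that of $\alpha\beta$ is $(1-1/k)(A(h)-A(f_\circ))/\Gamma$. At least one of them has modulus $1/6$ or more.

By Montel's theorem, the entire functions with this growth bound and this coefficient property form a compact family. None of them vanishes identically on $[0,1]^2$. Hence $\max_{[0,1]^2}|P|$ is at least an absolute positive constant. Together with the lower bound (S4) on $\Gamma$, this proves the theorem. ∎

## E Upper bound for many classes

In Sections E and F, constants without a subscript are absolute.

**Lemma S4. (Maximum of a sparse vector)** Let $2\le n\le L$ and $0<\delta\le1/2$. For some $D\le C\sqrt n\log(1/\delta)$ there is a linear combination of at most $(L^D/\delta)^C$ power functions, each involving at most $D$ labels, with the following property. It is within $\delta\max_yu_y$ of $\max_yu_y$ for every $u\in[0,\infty)^L$ with at most $n$ nonzero entries.

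*Proof.* We begin as Linial and Nisan (1990) do. With the Chebyshev polynomial $T_D$, let
$$
P(j)=1-T_D\Big(\frac{n+1-2j}{n-1}\Big)\Big/T_D\Big(\frac{n+1}{n-1}\Big).
$$
The denominator is at least $\frac12e^{2D/\sqrt n}$. So for some $D\le C\sqrt n\log(1/\delta)$ we have $P(0)=0$ and $|P(j)-1|\le\delta/2$ for $j=1,\dots,n$. If this $D$ exceeds $n$, we use exact interpolation with $D=n$ instead. Newton's formula gives $P(j)=\sum_{r=1}^Da_r\binom jr$ with $|a_r|\le2^{r+1}$. Substituting $j=\#\{y:u_y>s\}$ and integrating over $s>0$, we get
$$
\Big|\max_yu_y-\sum_{1\le|A|\le D}a_{|A|}\min_{y\in A}u_y\Big|\le\frac\delta2\max_yu_y .
$$
There are at most $L^D$ sets $A$. It remains to approximate each minimum with error $\eta\max_yu_y$, where $\eta=\delta/(2^{D+2}L^D)$.

Let $r=|A|\ge2$ and $B=(4r)^{2r}\le L^{6D}$. By Lemma S1, restricting the integral to $\|t\|\le\tau:=(4B/\eta)^2$ costs at most $\frac\eta4\max_yu_y$. Estimate the restricted integral by importance sampling, with $q$ independent points drawn with density proportional to $|w|$. In the notation of (S2), the sampling error is $\bar uE(x)$, where $|E|\le2B$ and $E$ is $2Br\tau$-Lipschitz.

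For $\|x\|>r\log(4B/\eta)$, this error is at most $\frac\eta2\max_yu_y$ by (S2). The remaining cube has an $\eta/(8Br\tau)$-net of at most $(B/\eta)^{Cr}$ points. By Hoeffding's inequality and a union bound, some sample of size $q\le C(B/\eta)^2r\log(B/\eta)$ has $|E|\le\eta/4$ on the net, and hence $|E|\le\eta/2$ on the cube. The total number of terms is at most $(L^D/\delta)^C$. ∎

*Proof of the upper bound in Theorem 6.* Apply Lemma S4 with $n=L$ and $\delta=\varepsilon/2$. By (1) and (2), the resulting power scores have gap at most $\varepsilon$ for every $k$. Thus $\log m(\varepsilon,k,L)\le C_\varepsilon\sqrt L\log L$, which settles the case $k\ge L$.

For $k<L$, put $\delta=\varepsilon/(4k)$ and $\theta=\sqrt{\delta L}$. Let $f,h$ be confidence distributions, draw $u\sim f$ and $v\sim h$ independently, and define
$$
W_y=u_yv_y\big(1-\mathbf 1[u_y<\theta]\,\mathbf 1[v_y<\theta]\big).
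$$
Then $0\le\max_yu_yv_y-\max_yW_y\le\delta L$. Since $u$ and $v$ each sum to $L$, the vector $W$ has at most $n=\min\{L,\lceil2\sqrt{L/\delta}\rceil\}$ nonzero entries. By Lemma S4, $\operatorname{acc}(f,h)$ is within $2\delta$ of a fixed linear combination of terms $\mathbb EW^z$.

If $z$ involves the label set $A$, then
$$
\mathbb EW^z=\sum_{A'\subseteq A}(-1)^{|A'|}\int\phi_{z,A'}\,df\int\phi_{z,A'}\,dh,\qquad\phi_{z,A'}(u)=u^z\prod_{y\in A'}\mathbf 1[u_y<\theta].
$$
Take the real and imaginary parts of all $\phi_{z,A'}$ as scoring functions. If $f$ and $g$ have the same scores, then $|\operatorname{acc}(f,h)-\operatorname{acc}(g,h)|\le4\delta$ for every $h$.

Now exchange the $k$ members one at a time, letting $h$ be the ensemble of the others. The gap is at most $4k\delta=\varepsilon$. The logarithm of the number of scores is at most $C\sqrt n\log(1/\delta)\log L\le C_\varepsilon(kL)^{1/4}\log^2L$. ∎

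## F Lower bound for many classes

We first construct two random variables that polynomials cannot distinguish, then two random strings, and finally two classifiers.

**Lemma S5. (Matching moments)** There are constants $a,b>0$ such that, for every integer $D\ge1$, there are random variables $V^+,V^-\ge0$ with equal moments up to order $D$ and
$$
\mathbb E\big[V^\pm e^{V^\pm/(2D)}\big]\le a,\qquad\mathbb Ee^{-V^+}-\mathbb Ee^{-V^-}\ge b .
$$

*Proof.* Let
$$
\Psi(s)=B(s)\,\frac{s^4}{(1+s)^5},\qquad B(s)=\Big(\frac s{s+1/D}\Big)^D .
$$
By partial fractions, $\Psi$ is the Laplace transform of a real function $\sigma$ on $[0,\infty)$, which is a sum of polynomial multiples of $e^{-x/D}$ and $e^{-x}$. The zero of $\Psi$ at the origin gives $\int x^j\sigma(x)\,dx=0$ for $0\le j\le D$.

On the line $\operatorname{Re}s=-1/(2D)$ we have $|s+1/D|=|s|$ and $|1+s|\ge(1+|s|)/3$. Since $B'/B=1/(s(s+1/D))$, on this line
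$$
|B|=1,\qquad|B'|=|s|^{-2},\qquad|B''|\le|s|^{-4}+2|s|^{-3}.
$$
For $j\le2$, the $j$-th derivative of $s^4/(1+s)^5$ is bounded there by $C|s|^{4-j}/(1+|s|)^5$. Hence $|\Psi|+|\Psi''|\le C/(1+|s|)$ on the line. By Plancherel's theorem, $(1+x^2)\sigma(x)e^{x/(2D)}$ has $L^2$ norm at most $C$. The Cauchy–Schwarz inequality then gives
$$
\int_0^\infty(1+x)|\sigma(x)|e^{x/(2D)}dx\le C .
$$
On the other hand, $\int\sigma(x)e^{-x}dx=\Psi(1)\ge1/(32e)$. The positive and negative parts $\sigma_\pm$ therefore have a common mass $\tau\in[1/(32e),C]$. Let $V^\pm$ have density $\sigma_\pm/\tau$. ∎

Fix a sufficiently large integer constant $K\ge\max\{16,\,4a,\,8a^2/b\}$. For $R\ge1$, we call the elements of the group $\mathbb G=\mathbb Z_2\times\mathbb Z_R$ *colors*. The colors $(1,j)$ are *active*.

**Lemma S6. (Two random strings)** Let $N\ge KR$ and $D=\lfloor\sqrt N/4\rfloor$. There are laws $\mu^+,\mu^-$ on $\mathbb G^N$ with the following properties.

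1. Under both laws, each coordinate is active with probability at most $aR/N$.
2. The expected number of distinct active colors is larger under $\mu^-$ than under $\mu^+$ by at least $bR/2$.
3. Every character $\xi$ of $\mathbb G^N$ that depends on at most $D$ coordinates satisfies $|\int\xi\,d(\mu^+-\mu^-)|\le4e^{-2D}$.

*Proof.* Draw independent copies $V_j$, $j\in\mathbb Z_R$, of $V^\pm$, and let $S$ be their sum. If $S\le N$, draw the coordinates independently, equal to $(1,j)$ with probability $V_j/N$ and to $(0,0)$ with the remaining probability. If $S>N$, set all coordinates to $(0,0)$. Property 1 follows from $\mathbb EV^\pm\le a$.

Put $\theta=1/(2D)$. Since $e^v\le1+ve^v$, we have $\mathbb Ee^{\theta S}\le e^{\theta aR}\le e^{\theta N/4}$. Therefore
$$
\mathbb E\big[e^{\theta S/2}\,\mathbf 1[S>N]\big]\le e^{-\theta N/4}\le e^{-2D}. \tag{S5}
$$
Also $|(1-v/N)^N-e^{-v}|\le1/N$ for $0\le v\le N$. The probability that a given active color is absent is thus within $1/N+e^{-2D}$ of $\mathbb Ee^{-V^\pm}$. This error is at most $b/4$ when $K$ is large, which proves property 2.

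Let $\xi=\prod_{i\in I}\xi_i$ with $|I|\le D$. On $\{S\le N\}$, its conditional expectation given the $V_j$ is
$$
p(V)=\prod_{i\in I}\Big(1+\sum_j\big(\xi_i(1,j)-1\big)\frac{V_j}N\Big),
$$
and on $\{S>N\}$ it is $1$. The polynomial $p$ has degree at most $D$, so $\mathbb Ep(V)$ is the same for both signs. Moreover, $|p(V)|\le(1+2S/N)^D\le e^{\theta S/2}$ everywhere. Property 3 now follows from (S5). ∎

*Proof of the lower bound in Theorem 6.* For large $L$, set
$$
\kappa=\min\{k-1,\lfloor L/(4K)\rfloor\},\quad R=\big\lfloor\sqrt{L/(4K\kappa)}\big\rfloor,\quad N=K\kappa R,\quad D=\lfloor\sqrt N/4\rfloor .
$$
Then $4NR\le L$, $\kappa R^2\ge L/(16K)$, $\kappa R\ge c\sqrt L$, and $D\ge c(L\min\{k,L\})^{1/4}$. Put $\varepsilon_0=b/(128K)$. We show that every list of $m\le2^{D/2}$ scoring functions has gap larger than $\varepsilon_0$.

**(1) The classifiers.** A partition of the labels defines a calibrated classifier that reveals the cell containing $Y$. The accuracy of an ensemble of such classifiers is the number of cells in their common refinement, divided by $L$.

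Identify $4NR$ of the labels with $[N]\times\{0,1\}\times\mathbb G$. For $(\beta,s)\in\Omega:=\{0,1\}^N\times\mathbb G^N$, let $P_{\beta,s}$ be the classifier with the $R$ cells
$$
\{(i,\beta_i,s_i+(0,j)):i\in[N]\},\qquad j\in\mathbb Z_R,
$$
and one further cell holding all other labels.

A *key* is a map $\pi:[N]\times\{0,1\}\to\mathbb G$. It gives the label $(i,\ell,g)$ the color $\pi(i,\ell)+g$. Let $h_\pi$ be the classifier whose cells are the $R$ active color classes, with all other labels as singletons.

Finally, draw $\beta$ uniformly and $x\sim\mu^\pm$ independently, and put $s_i=x_i-\pi(i,\beta_i)$. Let $\nu^\pm_\pi$ be the law of $(\beta,s)$, and let $f^\pm_\pi$ be the mixture of the $P_{\beta,s}$ under $\nu_\pi^\pm$. For each sign, we consider the ensemble of $h_\pi$, $\kappa$ copies of $f_\pi^\pm$, and $k-1-\kappa$ guessers.

**(2) The accuracies differ for every key.** Each active color class is identified with $[N]\times\{0,1\}$ through its first two coordinates. Say that a member with draw $(\beta,x)$ *marks* the points $(i,\beta_i)$ for which $x_i$ is active. In every active color class, this member groups its marked points by the value of $x_i$ and leaves its unmarked points together.

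Let $Q$ be the number of cells in the common refinement of these $\kappa$ independent random partitions of $[N]\times\{0,1\}$. By multilinearity, the ensemble accuracy is $(L-2NR+R\,\mathbb EQ)/L$.

Let $X$ be the sum over the $\kappa$ members of their numbers of distinct active colors. Let $O$ count the triples consisting of a point and an ordered pair of distinct members that both mark it. Points marked by nobody form at most one cell. Points marked more than once form at most $O$ cells. Points marked exactly once form between $X-O$ and $X$ cells. Hence $|Q-X|\le O+1$. By property 1,
$$
\mathbb EO\le2N\kappa^2\Big(\frac{aR}{2N}\Big)^2=\frac{a^2\kappa R}{2K}\le\frac{b\kappa R}{16}.
$$
By property 2, the two values of $\mathbb EQ$ differ by at least $b\kappa R/2-b\kappa R/8-2$, which is at least $b\kappa R/4$ for large $L$. The two accuracies therefore differ by at least $b\kappa R^2/(4L)\ge2\varepsilon_0$.

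**(3) A random key hides the sign.** This step adapts the spectral computation of Sherstov (2011). Give $\Omega$ the uniform probability measure, and expand a function $F$ on $\Omega$ in the characters of $\mathbb G^N$ as $F(\beta,s)=\sum_\xi\hat F(\beta,\xi)\xi(s)$. Let $I=I(\xi)$ be the set of coordinates on which $\xi$ depends, and let $\Delta(\xi)=\int\xi\,d(\mu^+-\mu^-)$. Then
$$
\int F\,d(\nu^+_\pi-\nu^-_\pi)=\sum_\xi\sum_{\beta_I\in\{0,1\}^I}\Delta(\xi)\,2^{-|I|}\,\mathbb E\big[\hat F(\beta,\xi)\mid\beta_I\big]\prod_{i\in I}\overline{\xi_i(\pi(i,\beta_i))}.
$$
Distinct pairs $(\xi,\beta_I)$ give distinct characters of $\pi$. For a uniformly random key, Parseval's identity and Jensen's inequality thus yield
$$
\mathbb E_\pi\Big|\int F\,d(\nu^+_\pi-\nu^-_\pi)\Big|^2\le\sum_\xi|\Delta(\xi)|^2\,2^{-|I|}\,\mathbb E_\beta|\hat F(\beta,\xi)|^2\le4\cdot2^{-D}\|F\|_2^2 . \tag{S6}
$$
The last step uses property 3 for $|I|\le D$ and $|\Delta(\xi)|\le2$ for $|I|>D$.

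**(4) Making the scores equal.** Consider the real span of the constant function and the $m$ functions that send $(\beta,s)$ to a score of $P_{\beta,s}$. Let $(F_j)$ be an orthonormal basis of this span, and let $d_j=\int F_j\,d(\nu_\pi^+-\nu_\pi^-)$. By (S6), some key satisfies
$$\sum_jd_j^2\le\eta^2:=4(m+1)2^{-D}.$$
Fix this key, and let $\rho$ be the signed measure with density $\sum_jd_jF_j$. It agrees with $\nu_\pi^+-\nu_\pi^-$ on the span, so its mass is zero. Its total variation is at most $\eta$. Its positive and negative parts $\rho_\pm$ thus have a common mass $\tau\le\eta/2$.

Replace $\nu_\pi^\pm$ by $(\nu_\pi^\pm+\rho_\mp)/(1+\tau)$. The two resulting mixtures of the $P_{\beta,s}$ have exactly the same scores, and each ensemble accuracy has moved by at most $\kappa\tau$. For $m\le2^{D/2}$, the total change is at most
$$\kappa\eta\le N\eta\le48(D+1)^2\,2^{-D/4}.$$
This is smaller than $\varepsilon_0$ once $L\ge L_0$, uniformly in $k$. By step (2), the gap exceeds $\varepsilon_0$. Hence $m(\varepsilon,k,L)>2^{D/2}$ for all $\varepsilon\le\varepsilon_0$. ∎
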